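# GENERIC RIGIDITY AND FAILURE OF THE MAXIMUM PRINCIPLE FOR A CLASS OF SEMILINEAR HEAT EQUATIONS WITH SCALAR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $y_t=y_{xx}+f(y)+b(x)u(t)$ on $(0,\pi)$ with Dirichlet conditions. Here $f$ is smooth with $f(0)=0$, $f''(0)\ne0$, and $b$ satisfies compatibility and nondegeneracy conditions at the boundary. An example is $b(x)=x(\pi^2-x^2)^4$, for which the linear system is null controllable. We prove that the trajectory of a Baire generic control in $C^m$, $0\le m\le\infty$, cannot be joined by any other trajectory. Such a control is the unique time optimal control to its own endpoint. In the example, with $f$ a polynomial, a generic control with values interior to the control set admits no nonzero Pontryagin multiplier. For general point targets this answers a question of Fattorini in the negative. The question for the target $0$ remains open.

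*Keywords:* distributed parameter systems, maximum principle, point targets, controllability to trajectories, singular extremals.

**1. Introduction.** Let $f$ be a smooth function and $b$ a fixed profile, and consider

$$y_t=y_{xx}+f(y)+b(x)u(t)\quad(0<x<\pi),\qquad y(t,0)=y(t,\pi)=0. \tag{1.1}$$

For $f=0$, Fattorini [8, §8] proved the maximum principle for point targets in a space $D(K)$ of analytic functions. His paper ends by asking whether any version of the principle survives the addition of $f(y)$ [8, Remark 10.2].

The linear theory rests on the theorem of Fattorini and Russell [10]: if the Fourier coefficients of $b$ are nonzero and not too small, every trajectory can be joined from every state in any time. Properties of this kind yield bang-bang theorems and maximum principles [15], [20], although some targets cause trouble even for linear systems [9].

When the control is an arbitrary function on an open set, Carleman estimates carry controllability to trajectories over to semilinear equations, at least locally [11]; see also [17], [21]. These estimates do not apply to (1.1). Neither do the general nonlinear maximum principles, which require a finite codimension condition [13]. With a scalar control one can reach an equilibrium whose linearization is null controllable at a suitable cost [14], [3, Theorem 2]. The obstructions known to us, such as those in [3] and [7], concern special equilibria or trajectories at which the linearization loses a direction.

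We show that for (1.1) an obstruction is present along a *generic* trajectory. The simplest instance is

$$y_t=y_{xx}+\varepsilon y^2+x(\pi^2-x^2)^4u(t). \tag{1.2}$$

For $\varepsilon=0$ the theory of [8] and [10] applies. For every $\varepsilon\ne0$, fix an initial state and consider the smooth controls whose trajectories exist on $[0,T]$. A generic one, in the sense of Baire, has the following properties.

1. Its final state determines its past. A trajectory that arrives at this state, from any initial state and under any bounded control, coincides with the given one.
2. It is the unique time optimal control to its endpoint, and in time $T$ it is optimal for every cost functional.
3. If $|u|<1$ and the control set is $[-1,1]$, there is no nonzero Pontryagin multiplier for the time optimal or the minimum energy problem. This holds even if the costate is required to exist only on a subinterval.

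Thus any necessary condition valid for all point targets must be satisfied by a generic control. Properties 1 and 2 are proved for all smooth $f$ with $f(0)=0\neq f''(0)$ and all smooth $b$ with $b=b''=0$ at the boundary, as long as an explicit determinant does not vanish (Theorems 3.1 and 7.1). Property 3 is proved for the profile in (1.2) and polynomial $f$ (Theorem 8.1). The targets are not claimed to lie in $D(K)$; see Remarks 9.2 and 9.3.

The proof uses costates concentrated at the two ends of the interval, with exponentially increasing frequency. They can be made orthogonal to the linear effect of the control up to any prescribed power of the frequency (Section 4). A small change of the control removes the remaining error (Section 5). On these costates the quadratic term has a sign (Section 3).

Several tools are borrowed. The change of variable in Section 3 is Goh's transformation [12]. Rigidity of individual singular trajectories is classical in finite dimensions [2], [4], [5], and coercive quadratic terms in parabolic systems are studied in [3]. Convex time weights come from the theory of backward uniqueness [1]. Section 4 is a parabolic form of the Gaussian beam construction [18]; related Gaussian solutions and weights appear in [6]. Section 8 uses a deterministic version of an idea of Norris [16].

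**2. Preliminaries.** We assume throughout that

(a) $f\in C^\infty(\mathbb R)$, $f(0)=0$ and $\kappa=f''(0)\ne0$;

(b) $b\in C^\infty[0,\pi]$ and $b=b''=0$ at $0$ and $\pi$.

For $y\in C^1[0,\pi]$ define

$$D(y)=b'(0)^2\big[b^{(4)}(\pi)+2\kappa b'(\pi)y'(\pi)\big]-b'(\pi)^2\big[b^{(4)}(0)+2\kappa b'(0)y'(0)\big]. \tag{2.1}$$

If $b'(\pi)=0$ and $b'(0)b^{(4)}(\pi)\ne0$, as in (1.2), then $D$ is a nonzero constant. In general, $D(0)\neq0$ for an open dense set of profiles satisfying (b), and then $D(y)\ne0$ whenever $|\kappa|\,\|y\|_{C^1}$ is small.

Let $A=d^2/dx^2$ with Dirichlet conditions, $S(t)$ its semigroup, and $E=C_0[0,\pi]$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(0,\pi)$, $H^j$ for the Sobolev spaces on $(0,\pi)$, and $F_n=\langle F,\sqrt{2/\pi}\sin nx\rangle$. The space $X_j$ has norm
$$\|F\|_j^2=\sum_{n\ge1} n^{2j}F_n^2 .$$
Thus $X_0=L^2$, $X_1=H_0^1$, $X_2=H^2\cap H_0^1$, and $b\in X_4$. Multiplication by $g\in H^2$ has norm at most $C\|g\|_{H^2}$ on $X_j$ for $|j|\le2$. Three integrations by parts, and the bound $\sum n^2e^{-2n^2t}\le Ct^{-3/2}$, give

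$$|F_n|\le Cn^{-3}\|F\|_{H^3},\qquad \|S(t)F\|_4\le Ct^{-3/4}\|F\|_{H^3}\qquad(F\in H^3\cap X_1). \tag{2.2}$$

A *trajectory* on $[s,\tau]$ is a mild solution $y\in C([s,\tau];E)$ of (1.1) with $u\in L^\infty(s,\tau)$. The trajectory with $y(0)=\zeta$ is denoted by $y(t,\zeta,u)$. A *costate* along $y$ on an interval $J$ is a function $z\in C(J;X_0)$ satisfying

$$z'+Az+f'(y)z=0 \tag{2.3}$$

coefficient by coefficient. If $J$ is open, nothing is assumed at its ends.

**Lemma 2.1.** *Let $i\in\{0,1\}$, $j\ge0$ and $w'=\pm Aw+F$ on $J$. If $J'$ is a compact interval interior to $J$, then*
$$\|w\|_{H^{j+1}(J';X_i)}\le C\big(\|F\|_{H^j(J;X_i)}+\|w\|_{H^j(J;X_i)}\big).$$

*Proof.* Multiply by a cutoff in $t$, take the Fourier transform of each coefficient, and use $|\sigma/(\sqrt{-1}\,\sigma\pm n^2)|\le1$ for real $\sigma$. ∎

**Lemma 2.2.** *Let $y$ be a trajectory on $[s,\tau]$.*

*(i) If $s<s'<\tau$, then $y$ is bounded in $X_4$ on $[s',\tau]$. The bound depends only on $s,s',\tau$, $\sup|y|$ and $\sup|u|$.*

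*(ii) If $u\in C^m$, $m<\infty$, then $y\in H^{m+1}_{loc}(s,\tau;X_1)$. Every costate on an open interval $J\subseteq(s,\tau)$ belongs to $H^{m+2}_{loc}(J;X_0)\cap H^{m+1}_{loc}(J;X_2)$. If $u\in C^\infty$, then $y$ is smooth on $(s,\tau)\times[0,\pi]$.*

*Proof.* The norm of $S(t):X_j\to X_{j+1}$ is $O(t^{-1/2})$, and $y\mapsto f(y)$ preserves bounded sets of $X_1$ and of $X_2$. The variation of constants formula therefore bounds $y$ successively in $X_1,X_2,X_3$. Then $f(y)+bu$ is bounded in $H^3\cap X_1$, and (2.2) gives (i). The time regularity in (ii) follows by iterating Lemma 2.1, and the space regularity follows from the equations. ∎

Fix $\zeta\in E$ and $T>0$. Let $\mathcal U$ be the set of $u\in C[0,T]$ for which $y(\cdot,\zeta,u)$ exists on $[0,T]$. This set is open, and the trajectory depends continuously on $u$ in $C([0,T];E)$. By Lemma 2.2 and interpolation, $D(y(t,\zeta,u))$ is continuous on $(0,T]\times\mathcal U$.

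We write $C^m=C^m[0,T]$. A property is *generic* in $\mathcal U\cap C^m$ if it holds outside a meager subset; it then holds on a dense subset. An interval is called *rational* if its endpoints lie in $T\mathbb Q$.

**Lemma 2.3.** *Let $\mathcal F$ be a relatively closed subset of an open set $\mathcal V\subseteq C[0,T]$. If $\mathcal F\cap C^m$ is meager in $C^m$ for every finite $m$, then $\mathcal F\cap C^\infty$ is nowhere dense in $C^\infty$.*

*Proof.* Otherwise $\mathcal F$ contains a nonempty open subset of $C^\infty$. It then contains all smooth elements of some $C^m$ ball lying in $\mathcal V$, and by closedness the whole ball. This contradicts Baire's theorem. ∎

**3. Rigid controls.** Let $\bar u\in\mathcal U$ and $\bar y=y(\cdot,\zeta,\bar u)$. We call $\bar u$ *rigid* if the following holds whenever $0\le s<\tau\le T$ and $D(\bar y(t))\ne0$ on $(s,\tau]$:

*every trajectory $y$ on $[s,\tau]$ with $y(\tau)=\bar y(\tau)$ equals $\bar y$ on $[s,\tau]$.*

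The control of $y$ then equals $\bar u$ a.e., since $D\not\equiv0$ forces $b\neq0$. No closeness of $y$ to $\bar y$ is assumed.

**Theorem 3.1.** *Assume (a) and (b), and let $0\le m\le\infty$. Then a generic control in $\mathcal U\cap C^m$ is rigid.*

The proof is completed in Section 6. Given a function $\psi$ on a compact interval, we write
$$[z]_j=\max_t e^{-2\psi(t)}\|z(t)\|_j .$$

A *test pair of frequency $N$* on $I=[t_0,t_1]$ consists of $\psi\in C^2(I)$ and $z\in H^1(I;X_0)\cap L^2(I;X_2)$ such that

$$\psi(t_0)=0,\qquad \psi'\ge N^2/3,\qquad \psi''\ge N^2,\qquad [z]_{-2}\le N^{5/4}, \tag{3.1}$$

$$\big|e^{-2\psi(t)}\langle z(t),gb^2\rangle-g(0)\big|\le N^{-1/4}\|g\|_{H^4}\qquad(t\in I,\ g\in H^4,\ g(0)=g(\pi)). \tag{3.2}$$

These conditions involve no trajectory. For a trajectory $\bar y$ put

$$V=f'(\bar y),\qquad Lz=z'+Az+Vz,\qquad h=Ab+Vb. \tag{3.3}$$

The *defect* of the pair along $\bar y$ is
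$$\eta=\int_I\big(\|Lz\|_0+|\langle z,h\rangle|\big)\,dt .$$

**Lemma 3.2.** *Let $t_0<\tau\le t_1$. Let $\bar y$ and $y$ be trajectories on $I$ and $[t_0,\tau]$ respectively, bounded in $X_4$, with controls $\bar u,u$ and with $y(\tau)=\bar y(\tau)$. Put*
$$p(t)=-\int_t^\tau(u-\bar u)\,ds .$$
*There are $C$ and $N_0$ such that every test pair on $I$ of frequency $N\ge N_0$ satisfies*

$$\int_{t_0}^\tau e^{2\psi}p^2\,dt\le C(N^{5/4}+\eta). \tag{3.4}$$

*If there are test pairs of arbitrarily large frequency with $\eta<1$, then $y=\bar y$ on $[t_0,\tau]$.*

*Proof.* Let $w=y-\bar y$ and $\omega=w-bp$. Then $\omega$ is bounded in $X_4$, $\omega(\tau)=0$, and

$$\omega'=A\omega+pAb+f(y)-f(\bar y). \tag{3.5}$$

All time integrals below are over $[t_0,\tau]$. Set
$$P=\int e^{2\psi}p^2,\qquad \Omega=\int e^{2\psi}\|\omega\|_2^2 .$$

We first estimate $\Omega$. With $W=\int_0^1f'(\bar y+\sigma w)\,d\sigma$, equation (3.5) reads $\omega_n'+n^2\omega_n=F_n$, where
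$$F=W\omega+p(Ab+Wb).$$
The function $\xi=e^\psi\omega_n$ satisfies $\xi'+(n^2-\psi')\xi=e^\psi F_n$ and $\xi(\tau)=0$. Squaring and integrating by parts,

$$\int e^{2\psi}F_n^2=\int\Big(\xi'^2+\big((n^2-\psi')^2+\psi''\big)\xi^2\Big)-(n^2-\psi'(t_0))\,\omega_n(t_0)^2 .$$

Let $d_n=N^2/12$ for $n\le N/2$ and $d_n=N$ otherwise. By (3.1),
$$d_n^2\int e^{2\psi}\omega_n^2\le\int e^{2\psi}F_n^2+n^2\omega_n(t_0)^2 .$$
By (b) and (2.2), $|(Ab+Wb)_n|\le Cn^{-3}$. Also $\sum n^{-2}d_n^{-2}\le CN^{-3}$. Multiplying by $n^4d_n^{-2}$ and summing gives
$$\Omega\le CN^{-2}\Omega+CN^{-3}P+CN^{-2}\|\omega(t_0)\|_3^2 .$$
Hence, for large $N$,

$$\Omega\le CN^{-3}P+CN^{-2}. \tag{3.6}$$

Next write $f(y)-f(\bar y)=Vw+gw^2$, where $g=\int_0^1(1-\sigma)f''(\bar y+\sigma w)\,d\sigma$. The function $g$ is bounded in $H^4$ and equals $\kappa/2$ at $x=0,\pi$. By (3.5),
$$\frac d{dt}\langle z,\omega\rangle=\langle Lz,\omega\rangle+p\langle z,h\rangle+\langle z,gw^2\rangle .$$
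Since $\omega(\tau)=0$ and $|\langle z(t_0),\omega(t_0)\rangle|\le CN^{5/4}$, we obtain
$$\Big|\int\langle z,gw^2\rangle\Big|\le C(N^{5/4}+\eta).$$

Now $gw^2=gb^2p^2+g\omega(2bp+\omega)$. We apply (3.2) to the first term. The second has $X_2$ norm at most $C\|\omega\|_2(|p|+\|\omega\|_2)$, and we apply the last bound in (3.1). This gives
$$\big(|\kappa|/2-CN^{-1/4}\big)P\le C(N^{5/4}+\eta)+CN^{5/4}\big(\sqrt{P\Omega}+\Omega\big).$$
By (3.6), the last term is at most $CN^{-1/4}P+CN^{3/4}$. This proves (3.4).

Finally, $\psi(t)\ge N^2(t-t_0)/3$. If $N\to\infty$ with $\eta<1$, then (3.4) forces $p=0$, and (3.6) then forces $\omega=0$. ∎

**4. Wave packets.** Let $R\ge20$ be an integer and $J=[0,\delta]$ with $\delta\le1/(100R)$. Let $\bar y$ be a trajectory, smooth on $J\times[0,\pi]$, with $D(\bar y(t))\ne0$ on $J$. We use the notation (3.3).

Both $h$ and $b^2$ vanish at $x=0,\pi$. At these points
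$$h_{xx}=b^{(4)}+2\kappa b'\bar y_x,\qquad (b^2)''=2b'^2 .$$
Therefore the matrix
$$M(t)=\begin{pmatrix}h_{xx}(t,0)&h_{xx}(t,\pi)\\ (b^2)''(0)&(b^2)''(\pi)\end{pmatrix}$$
has determinant $-2D(\bar y(t))\ne0$. Define $c=(c_0,c_\pi)^\top=M^{-1}(0,1)^\top$ and
$$\ell_t(F)=c_0(t)F''(0)+c_\pi(t)F''(\pi).$$
Then

$$\ell_t(gb^2)=g(0)\qquad\text{whenever } g(0)=g(\pi). \tag{4.1}$$

**Lemma 4.1.** *For every large real $N$ there are smooth real functions $\psi(t)$ and $Z(t,x)$, with $Z=0$ at $x=0,\pi$, such that on $J$*

$$\psi'\ge N^2/3,\qquad\psi''\ge N^2,\qquad|\psi^{(j)}|\le C_jN^3\quad(j\ge1), \tag{4.2}$$

$$[Z]_0\le N^4,\qquad[Z]_{-2}\le N^{9/8}, \tag{4.3}$$

$$\big|e^{-2\psi}\langle Z,F\rangle-\ell_t(F)\big|\le N^{-1/2}\|F\|_{H^4}\qquad(F\in H^4\cap X_1), \tag{4.4}$$

$$[LZ]_0+\max_J e^{-2\psi}|\langle Z,h\rangle|\le N^{5-R}. \tag{4.5}$$

*Proof.* Put
$$k=R\log N,\qquad \nu(t)=Ne^{kt},\qquad \varphi(t)=\int_0^t\nu^2\,ds,\qquad e^{2\psi}=e^\varphi\nu^{-3}.$$
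Then $N\le\nu\le N^{1.01}$ and $2\psi'=\nu^2-3k$, which gives (4.2).

Say that a family of smooth functions of $(t,x)$, indexed by $N$, has *order $j$* if each of its partial derivatives, including the function itself, is $O(k^CN^{-j})$. The exponent $C$ may depend on the derivative. For instance, $1/\nu$ has order 1.

*A packet at $x=0$.* Let $\Phi=\varphi+i\nu x-kx^2/4$. Since $\nu'=k\nu$, direct computation gives
$$L(e^\Phi a)=e^\Phi(2i\nu a_x+Qa),\qquad Qa=a_t+(\partial_x-kx/2)^2a+Va .$$
The operator $Q$ preserves order, so
$$Ba=-\frac1{2i\nu}\int_0^xQa\,dx'$$
raises it by one. Given a real $q(t)$ of order 0, let $a=\sum_{j=0}^RB^jq$. Then $a(t,0)=q(t)$, $a_x$ has order 1, and $2i\nu a_x+Qa=QB^Rq$ has order $R$.

Choose a smooth $\chi$ equal to 1 on $[0,2]$ and to 0 near $\pi$, and set
$$Z_0q=-\chi\,\mathrm{Im}(e^\Phi a).$$
This function vanishes at $x=0,\pi$. On the support of $\chi'$ we have $e^{-kx^2/4}\le N^{-R}$. Consequently

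$$e^{-2\psi}|Z_0q|=O(k^C\nu^3),\qquad e^{-2\psi}|LZ_0q|=O(k^C\nu^4N^{-R}). \tag{4.6}$$

*Its moments.* Let $F$ be real with $F(0)=0$, and put $\Gamma=\chi e^{-kx^2/4}aF$. We integrate $\int_0^\pi e^{i\nu x}\Gamma\,dx$ by parts $l\ge2$ times. Since $\Gamma(0)=0$ and $\Gamma'(0)=qF'(0)$ is real, the first two boundary terms have no imaginary part. Thus

$$e^{-2\psi}\langle Z_0q,F\rangle=-\mathrm{Im}\Big(\sum_{j=2}^{l-1}i^{j+1}\nu^{2-j}\Gamma^{(j)}(0)+i^l\nu^{3-l}\int_0^\pi e^{i\nu x}\Gamma^{(l)}dx\Big). \tag{4.7}$$

The contribution of $j=2$ is $qF''(0)+2F'(0)\,\mathrm{Re}\,a_x(t,0)$. We use (4.7) in three ways.

- With $l=2$, it is $O(k^C\nu\|F\|_{H^2})$.
- With $l=4$, it equals $qF''(0)+O(k^CN^{-1}\|F\|_{H^4})$.
- With $l=R+3$ and $F=h$ or $F=b^2$, it equals $qF''(0)+K_Fq+O(k^CN^{-R})$. Here $K_F$ is a real linear operator raising order by one.

*Choice of amplitudes.* The reflection $x\mapsto\pi-x$ gives packets $Z_\pi q$ with the same properties at $\pi$. For $q=(q_0,q_\pi)^\top$ let $Z=Z_0q_0+Z_\pi q_\pi$. Then
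$$e^{-2\psi}\big(\langle Z,h\rangle,\langle Z,b^2\rangle\big)^\top=(M+K)q+O(k^CN^{-R}),$$
where $K$ is linear and raises order by one. Take
$$q=\sum_{j=0}^{R-1}(-M^{-1}K)^jc .$$
Then $q-c$ has order 1 and $(M+K)q-(0,1)^\top$ has order $R$. Estimates (4.3)–(4.5) now follow from (4.6) and the three uses of (4.7), because $k=R\log N$ and $\nu\le N^{1.01}$. ∎

**5. Singular trajectories.** The errors in (4.5) are small only relative to $e^{2\psi}$, whereas the last assertion of Lemma 3.2 needs $\eta<1$. We remove them entirely by changing the control.

**Theorem 5.1.** *For each finite $m$ there is $\delta_m>0$ with the following property. Let $J$ be a compact interval of length at most $\delta_m$, and $I$ a compact interval interior to $J$. Let $\bar y$ be a trajectory, smooth on $J\times[0,\pi]$, with control $\bar u$ and with $D(\bar y(t))\ne0$ on $J$.*

*Then for all large $N$ there are smooth functions $v_N$, compactly supported in the interior of $J$ and tending to zero in $C^m(J)$, such that the trajectory with control $\bar u+v_N$ and the same initial state has a test pair on $I$ of frequency $N$ and defect zero.*

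We take $J=[0,\delta]$ and $\delta_m=1/(100R)$, where $R=R(m)\ge20$ is fixed at the end of the proof. Let $\psi,Z$ be given by Lemma 4.1. Let $\Pi$ be the projection onto the modes $n\le N/2$.

**Lemma 5.2.** *There is a linear operator $G$ such that $r=GF$ solves $r'+Ar=F$ on $J$ and, for every $j$ and $F\in C(J;X_j)$,*

$$[GF]_j\le2N^{-1}[F]_j,\qquad[\Pi GF]_j\le3N^{-2}[F]_j. \tag{5.1}$$

*Proof.* Let $s_n$ minimize the convex function $\rho_n(t)=2\psi(t)-n^2t$ on $J$, and define
$$r_n(t)=\int_{s_n}^te^{n^2(t-s)}F_n(s)\,ds .$$
Then
$$e^{-2\psi(t)}r_n(t)=\int_{s_n}^te^{\rho_n(s)-\rho_n(t)}e^{-2\psi(s)}F_n(s)\,ds .$$
For $s$ between $s_n$ and $t$, (4.2) gives $\rho_n(t)-\rho_n(s)\ge N^2(t-s)^2$. If $n\le N/2$, then $s_n=0$ and $\rho_n(t)-\rho_n(s)\ge N^2(t-s)/3$. Minkowski's inequality gives (5.1). ∎

*Proof of Theorem 5.1.* The perturbation will be $v_N=p'$. For $p\in C(J)$ and $\omega\in C(J;X_4)$ put
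$$|p|_\lambda=\max_J e^{-\lambda t}|p(t)|,\qquad |\omega|_\lambda=\max_J e^{-\lambda t}\|\omega(t)\|_4 .$$
We fix a large $\lambda$ first and then take $N$ large. Constants $C$ are independent of both, while $C_\lambda$ may depend on $\lambda$. We look for $p$ in the ball
$$\mathcal B=\{p\in C(J):|p|_\lambda\le N^{-R/2}\}.$$
For $p_1,p_2\in\mathcal B$, the symbol $\Delta$ denotes the difference of the corresponding quantities.

*Step 1. State and costate.* Given $p\in\mathcal B$, consider

$$\omega'=A\omega+pAb+f(\bar y+bp+\omega)-f(\bar y),\qquad\omega(0)=0. \tag{5.2}$$

The forcing term vanishes at $(p,\omega)=0$ and is Lipschitz from the unit ball of $\mathbb R\times X_4$ into $H^3\cap X_1$. We use (2.2) and $\int_0^\infty s^{-3/4}e^{-\lambda s}ds=C\lambda^{-1/4}$. For large $\lambda$, the contraction principle gives a solution with $|\omega|_\lambda\le N^{-R/2}$, and

$$|\Delta\omega|_\lambda\le C\lambda^{-1/4}|\Delta p|_\lambda. \tag{5.3}$$

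Put $y^p=\bar y+bp+\omega$ and $V^p=f'(y^p)$. By (5.1), the linear equation
$$r=-G\big(V^pr+(V^p-V)Z+LZ\big)$$
has a unique solution in $C(J;X_0)$. Then $z^p=Z+r$ solves (2.3) with $y=y^p$. By (4.3) and (4.5),

$$[r]_0\le C_\lambda\big(N^3|p|_\lambda+N^{4-R}\big)\le N^{-1}. \tag{5.4}$$

Hence $z^p$ satisfies (4.3) and (4.4) with the right sides doubled.

*Step 2. A fixed point.* Let $h^p=Ab+V^pb$ and
$$\mathcal E(p)=p-\kappa^{-1}e^{-2\psi}\langle z^p,h^p\rangle .$$
By (4.5) and (5.4), $|\mathcal E(0)|_\lambda\le C_\lambda N^{5-R}$.

Write $\Delta V=g\,(b\Delta p+\Delta\omega)$, where $g=\int_0^1f''(y^{p_2}+\sigma\Delta y)\,d\sigma$. This $g$ is bounded in $H^4$ and equals $\kappa$ at $x=0,\pi$. We have

$$\Delta\langle z,h\rangle=\langle z^{p_1},gb^2\rangle\Delta p+\langle z^{p_1},gb\Delta\omega\rangle+\langle\Delta z,h^{p_2}\rangle. \tag{5.5}$$

By (4.1) and (4.4), the first term is $e^{2\psi}(\kappa+O(N^{-1/2}))\Delta p$. By (4.4), the second is at most $Ce^{2\psi}\|\Delta\omega\|_4$ in absolute value.

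For the third term, note that $\Delta z=-GF$ with $F=V^{p_2}\Delta z+z^{p_1}\Delta V$. By (5.1), (4.3) and (5.3),
$$[F]_{-2}\le CN^{-1}[F]_{-2}+C_\lambda N^{9/8}|\Delta p|_\lambda ,$$
and the first term on the right can be absorbed. By (2.2), $\|h^{p_2}\|_2\le C$ and $\|(1-\Pi)h^{p_2}\|_2\le CN^{-1/2}$. Splitting into low and high modes and using both parts of (5.1),
$$e^{-2\psi}|\langle\Delta z,h^{p_2}\rangle|\le C(N^{-2}+N^{-3/2})[F]_{-2}\le C_\lambda N^{-3/8}|\Delta p|_\lambda .$$

Altogether,
$$|\Delta\mathcal E|_\lambda\le\big(C\lambda^{-1/4}+C_\lambda N^{-3/8}\big)|\Delta p|_\lambda\le\tfrac12|\Delta p|_\lambda$$
when $\lambda$, and then $N$, are large. Choose a smooth $\theta$, compactly supported in the interior of $J$, with $0\le\theta\le1$ and $\theta=1$ on $I$. The map $p\mapsto\theta\mathcal E(p)$ is a contraction of $\mathcal B$ into itself. Its fixed point $p$ vanishes outside the support of $\theta$ and satisfies

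$$\langle z^p,h^p\rangle=0\quad\text{on }I. \tag{5.6}$$

*Step 3. Derivatives of $p$.* Let $\hat z=e^{-2\psi}z^p$. Then $\|\hat z\|_0\le2N^4$ and

$$\hat z'+A\hat z=-(2\psi'+V^p)\hat z. \tag{5.7}$$

Choose compact intervals $J=J_0\supset J_1\supset\cdots$, each interior to the preceding one and containing the support of $\theta$ in its interior. We claim that

$$\|p\|_{H^j(J_j)}+\|\omega\|_{H^j(J_j;X_1)}+\|\hat z\|_{H^j(J_j;X_0)}=O(N^{\alpha_j}), \tag{5.8}$$

with exponents $\alpha_j$ that depend on $j$ only. This holds for $j=0$ with $\alpha_0=4$, even in the supremum norm.

Assume (5.8) for some $j$. Derivatives of order less than $j$ then satisfy the same bound in the supremum norm. By the chain rule and (4.2), the forcing terms in (5.2) and (5.7) have $H^j$ norms bounded by a power of $N$ that depends only on $j$. Lemma 2.1 gives the claim with $j+1$ for $\omega$ and $\hat z$.

The fixed point equation says that $\Psi(t,p(t),\omega(t),\hat z(t))=0$, where
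$$\Psi(t,p,\omega,\hat z)=(1-\theta)p+\theta\kappa^{-1}\big\langle\hat z,\ Ab+f'(\bar y+bp+\omega)b\big\rangle .$$
The function $\Psi$ is smooth on $J\times\mathbb R\times X_1\times X_0$, affine in $\hat z$, and independent of $N$. Along the solution, (4.1) and (4.4) give
$$\partial_p\Psi=1-\theta+\theta\kappa^{-1}\langle\hat z,f''(y^p)b^2\rangle\ge\tfrac12 .$$
Since $p$ is continuous, the implicit function theorem expresses it locally as a smooth function of $(t,\omega(t),\hat z(t))$. Along the solution, each derivative of this function is bounded by a polynomial in $\|\hat z\|_0$ whose degree depends only on the order of the derivative. The chain rule gives the claim with $j+1$ for $p$. This proves (5.8).

Now fix an integer $R\ge20$ with $R>2\alpha_{2m+4}$. By interpolation,
$$\|p\|_{H^{m+2}}\le C\|p\|_{L^2}^{1/2}\|p\|_{H^{2m+4}}^{1/2}=O\big(N^{\alpha_{2m+4}/2-R/4}\big)\to0 .$$
Hence $v_N=p'$ is smooth and tends to zero in $C^m$. By (5.2), $y^p$ is the trajectory with control $\bar u+v_N$.

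Let $t_0$ be the left endpoint of $I$. By (4.1)–(4.4) and Step 1, the functions $\psi-\psi(t_0)$ and $e^{-2\psi(t_0)}z^p$ form a test pair on $I$ for large $N$. By (2.3) and (5.6), its defect along $y^p$ is zero. ∎

**6. Proof of Theorem 3.1.** For a compact rational interval $I=[t_0,t_1]\subset(0,T]$, let $\mathcal U(I)$ be the open set of controls in $\mathcal U$ whose trajectories satisfy $D\ne0$ on $I$.

*The case $m<\infty$.* Let $|I|<\delta_m$ and let $n$ be a positive integer. Let $\mathcal O(I,n)$ consist of the controls in $\mathcal U(I)\cap C^m$ whose trajectories have a test pair on $I$ of frequency at least $n$ and defect less than 1. This set is open, because the defect of a fixed pair depends continuously on the trajectory.

It is also dense in $\mathcal U(I)\cap C^m$. Indeed, approximate a given control by a polynomial. The trajectory of the polynomial exists slightly beyond $T$ and is smooth for $t>0$. So Theorem 5.1 applies on an interval $J$ slightly larger than $I$.

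A generic $\bar u$ therefore belongs to $\mathcal O(I,n)$ for all $n$ and all rational $I$ with $|I|<\delta_m$ and $\bar u\in\mathcal U(I)$. Take such a $\bar u$, and let $s,\tau,y$ be as in the definition of rigidity. Let $\tau'$ be the least number in $[s,\tau]$ such that $y=\bar y$ on $[\tau',\tau]$.

If $\tau'>s$, there is such an interval $I$ with $s<t_0<\tau'\le t_1$. Lemmas 2.2 and 3.2 give $y=\bar y$ on $[t_0,\tau']$, a contradiction. Hence $\bar u$ is rigid.

*The case $m=\infty$.* For rational $I$ of any length, let $\mathcal F(I,n)$ consist of the $\bar u\in\mathcal U(I)$ for which there are $\tau\in I$ and a trajectory $y$ on $[t_0,\tau]$, with control $u$, such that
$$|u|\le n,\qquad\|y(t)\|_4\le n,\qquad y(\tau)=\bar y(\tau),\qquad\|y(t_0)-\bar y(t_0)\|_0\ge1/n .$$
Such trajectories are uniformly Lipschitz with values in $X_2$. The Arzelà–Ascoli theorem and weak* compactness of the controls show that $\mathcal F(I,n)$ is closed in $\mathcal U(I)$ for the supremum norm.

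The union of these countably many sets is exactly the set of controls that are not rigid. Each of them is therefore meager in $C^m$ for finite $m$. By Lemma 2.3, each is nowhere dense in $C^\infty$. ∎

**7. Applications to optimal control.** Consider the problem of steering $\zeta$ to a point target with $|u|\le1$, either in least time, or in time $T$ with least energy $\frac12\int_0^T u^2dt$. The maximum principle asserts that there are $z_0\ge0$ and a costate $z$, not both zero, such that $\bar u(t)$ minimizes
$$\tfrac12z_0v^2+\langle z(t),b\rangle v\qquad(|v|\le1).$$
For the time optimal problem one takes $z_0=0$. If $\bar u$ is continuous and $|\bar u|<1$, this implies

$$z_0\bar u(t)+\langle z(t),b\rangle=0. \tag{7.1}$$

**Theorem 7.1.** *Assume (a) and (b), and let $0\le m\le\infty$. A generic $\bar u\in\mathcal U\cap C^m$, with trajectory $\bar y$, has the following properties.*

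*(i) If $D(\bar y(t))\ne0$ on $(0,T]$, then $\bar u$ is the only bounded control steering $\zeta$ to $\bar y(T)$ in time $T$, and no bounded control does so in less time.*

*(ii) If (7.1) holds on an open interval for some number $z_0$ and some costate $z$, then $z_0=0$ and $\langle z,b\rangle\equiv0$ there.*

Under the hypothesis of (i), $\bar u$ is thus time optimal, and optimal in time $T$ for every cost. This remains true under any control and state constraints that it satisfies. In particular, time optimal controls need not be bang-bang. When $|\bar u|<1$, (ii) says that the maximum principle can hold only in the empty form in which the function to be minimized vanishes identically.

*Proof.* (i) Uniqueness in time $T$ is rigidity. Suppose the target is reached in time $T'<T$. Translating the competing trajectory in time and using rigidity gives $\bar y(T-T')=\zeta$. So it suffices to show that the rigid controls with $D\neq0$ on $(0,T]$ whose trajectories return to $\zeta$ form a meager set.

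If there is such a control, fix one, say $u^*\in C^m$. By its rigidity, every control whose trajectory returns to $\zeta$ agrees with a translate of $u^*$ on some compact rational interval $I$. The translates of $u^*$ defined on $I$ form a compact subset of $C^m(I)$, which is nowhere dense. The restriction map $C^m\to C^m(I)$ is continuous and open, so the preimage of this set is nowhere dense. Taking the union over $I$ proves (i).

(ii) Let $m<\infty$. Call $u\in C^m$ *rough* if it belongs to $H^{m+1}(I)$ for no interval $I$. Rough controls are generic, since each set $\{\|u\|_{H^{m+1}(I)}\le n\}$ is closed and lies in a proper subspace of $C^m$. By Lemma 2.2, $\langle z,b\rangle\in H_{loc}^{m+1}$. For rough $\bar u$, (7.1) therefore forces $z_0=0$.

For $m=\infty$, fix a rational $I=[t_0,t_1]\subset(0,T)$ and an integer $n$. Consider the controls in $\mathcal U$ for which (7.1) holds on $I$ with $z_0=1$ and $\|z(t_1)\|_1\le n$. This set is closed in $\mathcal U$, because $X_1\subset X_0$ is compact and a costate depends continuously on its final value and on the trajectory. It is meager in $C^m$ for finite $m$, so Lemma 2.3 applies. ∎

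**8. A system with no multipliers.** Let

$$b(x)=x(\pi^2-x^2)^4. \tag{8.1}$$

Then (b) holds and $D\equiv384\pi^{21}$, so the conditions on $D$ in Theorems 3.1 and 7.1 are automatic. Integration by parts gives
$$\int_0^\pi b(x)\sin nx\,dx=(-1)^{n+1}\,384\pi\,n^{-9}\big(\pi^4n^4-105\pi^2n^2+945\big).$$
This never vanishes, because $\pi$ is transcendental. Hence $|b_n|$ is comparable to $n^{-5}$, and the linear system satisfies the hypotheses of [8, §8].

**Theorem 8.1.** *Let $b$ be given by (8.1), let $f$ be a polynomial satisfying (a), and let $0\le m\le\infty$. For generic $\bar u\in\mathcal U\cap C^m$, equation (7.1) can hold on an open interval only if $z_0=0$ and $z\equiv0$ there.*

*Consequently, a generic control in $\mathcal U\cap C^m$ with $|\bar u|<1$ is the unique solution of both the time optimal and the minimum energy problem for the target $y(T,\zeta,\bar u)$, and it satisfies the maximum principle for neither.*

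*Proof.* Let first $m<\infty$, and let $\bar u$ be rough. As in Theorem 7.1(ii), $z_0=0$ and $\langle z,b\rangle\equiv0$ on the interval $J$ in question. We claim that, for every smooth $\gamma(x,y)$,

$$\langle z,\gamma(\cdot,\bar y)\rangle\equiv0\quad\text{implies}\quad\langle z,b\,\gamma_y(\cdot,\bar y)\rangle\equiv0. \tag{8.2}$$

Differentiation in $t$ gives $\alpha+\bar u\beta=0$, where
$$\beta=\langle z,b\gamma_y\rangle,\qquad \alpha=\langle z',\gamma\rangle-\langle(z\gamma_y)_x,\bar y_x\rangle+\langle z\gamma_y,f(\bar y)\rangle .$$
By Lemma 2.2, $\alpha,\beta\in H_{loc}^{m+1}(J)$. If $\beta$ were nonzero at some point, $\bar u=-\alpha/\beta$ would belong to $H^{m+1}$ nearby. This proves (8.2).

Let $d\ge2$ be the degree of $f$. Suppose that $\langle z,F\rangle\equiv0$ for a smooth $F\in X_1$. By (2.3), $\langle z,F''+f'(\bar y)F\rangle\equiv0$. Applying (8.2) $d-1$ times gives $\langle z,b^{d-1}F\rangle\equiv0$. Starting from $F=b$, we find that $z(t)$ is orthogonal to $b^{1+j(d-1)}$ for all $j\ge0$. Since $b\ge0$, the Weierstrass theorem yields
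$$\int_0^\pi z(t,x)\,b(x)e^{-\lambda b(x)}dx=0\qquad(\lambda>0).$$

Now $z(t)\in X_2\subset C^1$, and $b$ is positive on $(0,\pi)$ with a simple zero at $0$ and a zero of order four at $\pi$. As $\lambda\to\infty$, the integral over $(0,\pi/2)$ is $O(\lambda^{-3})$. The substitution $\pi-x=\lambda^{-1/4}\sigma$ shows that the rest equals
$$-\lambda^{-3/2}\big(C_*z_x(t,\pi)+o(1)\big)$$
with $C_*>0$. Hence $z_x(t,\pi)=0$ on $J$.

Extended by zero to $x>\pi$, the function $z$ therefore solves $z_t+z_{xx}+Vz=0$ on $J\times(0,2\pi)$ with $V$ bounded. A solution of this equation in $L^2_{loc}(J;H^2_{loc})$ that vanishes on $J\times(\pi,2\pi)$ vanishes identically [19]. Thus $z\equiv0$.

For $m=\infty$, Theorem 7.1 gives $z_0=0$. For rational $I=[t_0,t_1]\subset(0,T)$ and integer $n$, consider the controls having a costate on $I$ with
$$\langle z,b\rangle\equiv0,\qquad\|z(t_1)\|_0=1,\qquad\|z(t_1)\|_1\le n .$$
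As before, this set is closed in $\mathcal U$, and Lemma 2.3 applies. The last assertion of the theorem follows from Theorem 7.1(i). ∎

**9. Final observations.** In the remarks below $b$ is given by (8.1).

**Remark 9.1.** The conclusions of Theorem 8.1 are due to the nonlinear term. Let $f=0$ and let $\bar u$ be continuous with $|\bar u|<1$. By [10], $\zeta-\bar y(\sigma)$ can be steered to zero in time $T/2$ by a control that tends uniformly to zero as $\sigma\to0$. Adding this control to $\bar u(\cdot+\sigma)$ reaches $\bar y(T)$ in time $T-\sigma$. So $\bar u$ is never time optimal.

If such a $\bar u$ has minimum energy, it is orthogonal to every bounded function that is orthogonal to all $e^{-n^2(T-t)}$. It therefore lies in the closed span of these exponentials in $L^1$. By the biorthogonal estimates of [10], it is a series in them with coefficients $O(e^{Cn})$. Hence (7.1) holds on $(0,T)$ with $z_0=1$, whatever the target.

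**Remark 9.2.** Remark 10.2 of [8] also asks about differentiating the solution map in the norm of $D(K)$, whose elements have exponentially decreasing Fourier coefficients. Under (a), this map does not in general take values in $D(K)$. Indeed $f(y)_{xx}=\kappa y_x^2$ at the boundary, and $b_n=O(n^{-5})$. The variation of constants formula then gives, for every trajectory,
$$y_n(T)=-\sqrt{2/\pi}\;\kappa\,n^{-5}\big(y_x(T,0)^2-(-1)^ny_x(T,\pi)^2+o(1)\big).$$
So an element of $D(K)$ can be reached only if its derivative vanishes at both ends.

**Remark 9.3.** We have not decided whether the maximum principle holds for the target $0$. The method does impose a strong restriction there: under (a), every trajectory with $y(\tau)=0$ satisfies

$$\int_{\tau-s}^\tau u\,dt=O(s^j)\quad(s\to0)\qquad\text{for every }j. \tag{9.1}$$

To see this, apply Lemma 4.1 to $\bar y=0$ on a short interval ending at $\tau$. After normalization it gives a test pair of defect at most $CN^{5-R}e^{2\psi(\tau)}$. By (3.4) and (4.2),
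$$\int_{\tau-N^{-3}}^\tau p^2dt=O(N^{5-R}).$$
Since $R$ is arbitrary and $p$ is Lipschitz with $p(\tau)=0$, (9.1) follows. A bang-bang control reaching $0$ must therefore switch in $(\tau-s,\tau-s/2)$ more often than any power of $1/s$ as $s\to0$.
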